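\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\embed}{\boldsymbol{\psi}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Stratified-HDC]{Stratified-HDC: The optimal hyperdimension for binding in binary hyperdimensional computing}
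\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper asks how accurately the binding operation of binary hyperdimensional computing (HDC) can represent a product kernel. For data with $d$ features and hyperdimension $N$, Pourmand, Whiting, Aghasi, and Marshall proved a variance bound that is at best of order $d/N$. We show that the factor $d$ can be removed by stratifying the hypervectors and binding them with random cyclic shifts. For every admissible kernel, we obtain the same expected similarity with variance at most $4/(N-1)$, using a number of spare entries that depends on neither $d$ nor $N$. For the Laplace kernel, we obtain mean squared error $\mathcal{O}(1/N+d^2/N^2)$ with no spare entries, and we prove that no choice of hypervectors and permutations has a better worst-case rate. The optimal hyperdimension for accuracy $\varepsilon$ is therefore of order $1/\varepsilon^2+d/\varepsilon$, whereas the earlier construction requires $d/\varepsilon^2$.
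\end{abstract}
\maketitle

\section{Introduction}

Binary hyperdimensional computing (HDC) represents data by long vectors of bits, called hypervectors, and processes them with operations that are cheap in hardware, such as XOR and cyclic shifts \cite{kanerva,thomas}. A common encoder stores one hypervector for each value that a feature can take. It marks the position of a feature by permuting the corresponding hypervector, and it binds the results into a single vector. Inference then relies on inner products between encoded data points.

The cost of storing and comparing encodings is proportional to their length $N$. It is therefore natural to ask how large $N$ must be for their inner products to approximate a prescribed kernel. Since all features share the same hypervectors, an error made in constructing these hypervectors is repeated once for each feature.

\subsection{Motivation}\label{sec:motivation}

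Our starting point is the work of Pourmand \emph{et al.} \cite{pourmand}. Given a codebook $\bV\in\{-1,+1\}^{N\times m}$ with columns $\bv_1,\ldots,\bv_m$ and a family $\mathcal{P}$ of permutation matrices $\bPi_1,\ldots,\bPi_d$, they encode and compare $\bx,\by\in\{1,\ldots,m\}^d$ by
\begin{equation}\label{eq:binding}
\embed_{\bx}=\bigodot_{i=1}^d\bPi_i\bv_{\bx(i)},
\qquad
\hS(\bx,\by)=\frac{\embed_{\bx}^\top\embed_{\by}}{N},
\end{equation}
where $\odot$ is the entrywise product. Following Yu \emph{et al.} \cite{yu}, they draw the rows of $\bV$ independently, as signs of Gaussian vectors, so that $\E\bV^\top\bV/N$ is a prescribed kernel $\bK$. They assume that $\mathcal{P}$ is trace-orthogonal, meaning that $\Tr(\bPi_i^\top\bPi_{i'})=0$ for $i\ne i'$. Their main result \cite[Theorem 1.1]{pourmand} is that $\hS$ has mean
\begin{equation}\label{eq:S}
S(\bx,\by):=\prod_{i=1}^d\bK(\bx(i),\by(i))
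\end{equation}
and satisfies
\begin{equation}\label{eq:old}
\Var\hS\le\frac{2\gamma_{\mathcal P}}{N^2}(1-S),
\end{equation}
where $\gamma_{\mathcal P}$ counts the nonzero entries of $\sum_{i,i'}\bPi_i\bPi_{i'}^\top$. The terms with $i'=1$ already give $\gamma_{\mathcal P}\ge dN$. For consecutive cyclic shifts, the bound is $(4d-2)(1-S)/N$.

We first show that the order $d/N$ is unavoidable under these assumptions (Proposition \ref{prop:iid}). We then keep the binding operation but change how the codebook and the permutations are drawn. This gives a version of \eqref{eq:old} with no dependence on $d$ (Theorem \ref{thm:main}), and matching upper and lower bounds for the Laplace kernel (Theorems \ref{thm:laplace} and \ref{thm:lower}).

We know of no earlier improvement of the rate in \eqref{eq:old} for a shared codebook. Variance $1/N$ is immediate if one stores $d$ independent codebooks. Binary random features \cite{raginsky} likewise use fresh randomness for every feature and every output bit. The capacity bounds of \cite{clarkson,thomas} concern bundles of hypervectors, and the method of \cite{zhao} uses a different, data-dependent encoder.

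Several of our ingredients are borrowed. Permuting one stratified sample independently for each feature is Latin hypercube sampling \cite{mckay}. Owen \cite{owen} proved a dimension-free variance bound for it, and randomized lattices have the same pairwise behavior \cite{wnuk}. We use a single shuffle followed only by cyclic shifts. The features are then dependent, so those results do not apply. Random shifts are classical in quadrature \cite{cranley}, and a shuffle followed by cyclic reuse appears in C-MinHash \cite{li}. Our codebook for the Laplace kernel is a scatter code of Smith and Stanford \cite{smith} (see also \cite{nunes}) with a particular rounding of the number of flips.

\subsection{Preliminaries and Notation}

Let $[m]=\{1,\ldots,m\}$, where $m\ge2$, and call its elements levels. We index the entries of a hypervector by $\Z_N$ and write $(\bPi_i\bv)(j)=\bv(\pi_i(j))$. For a random variable $Z$, set $\|Z\|_{L^2}=(\E Z^2)^{1/2}$. We omit the arguments of $S$ and $\hS$ when they are clear.

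\begin{assumption}[Realizable kernel]\label{ass:kernel}
The kernel $\bK\in\mathbb{R}^{m\times m}$ equals $\E\bz\bz^\top$ for some random vector $\bz\in\{-1,+1\}^m$.
\end{assumption}

Every kernel that is admissible in the sense of \cite{pourmand} is realizable: take $\bz$ to be a row of their codebook. The next result gives the sharp form of \eqref{eq:old} when the rows are independent.

\begin{proposition}[Independent rows]\label{prop:iid}
Suppose that the rows of $\bV$ are i.i.d.\ with $\E\bV^\top\bV/N=\bK$, and fix any trace-orthogonal family. Then
$$
\Var\hS\le\frac dN(1-S^2).
$$
If $\bx$ and $\by$ are constant vectors and $S\ne0$, then
$$
\Var\hS\ge\frac dN\,S^2\log\frac1{S^2}.
$$
\end{proposition}

The proof, in \S\ref{proof:iid}, is a standard use of the Hoeffding decomposition.

\subsection{Defining an Embedding}\label{sec:embedding}

We use the following permutations in \eqref{eq:binding}. Draw $s_1,\ldots,s_d$ independently and uniformly from $\Z_N$, independently of the codebook, and set
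\begin{equation}\label{eq:shifts}
(\bPi_i\bv)(j)=\bv(j+s_i).
\end{equation}
The offsets may coincide, so we require neither trace-orthogonality nor $d\le N$. To \emph{shuffle} a codebook means to put its rows in uniformly random order. This is done once, before any data are encoded.

\subsection{Constructing Hypervectors}\label{sec:construct}

If $\bK=\bV^\top\bV/N$ for some codebook $\bV$, we simply shuffle $\bV$. A general kernel must be rounded to this form, and we arrange for each feature to see a different rounding. We use the following result of Deville and Till\'e \cite{deville} and Srinivasan \cite{srinivasan}.

\begin{lemma}[Pivotal sampling]\label{lem:pivotal}
Suppose that $p_1,\ldots,p_r\in[0,1]$ have an integer sum $R$. There is a random set $J\subset[r]$ of size exactly $R$ such that $\mathbb{P}(l\in J)=p_l$ and $\mathbb{P}(l,l'\in J)\le p_lp_{l'}$ for all $l\ne l'$.
\end{lemma}

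Let $r=\binom m2+1$. By Assumption \ref{ass:kernel} and Carath\'eodory's theorem,
$$
\bK=\sum_{l=1}^r\mu_l\bz_l\bz_l^\top
$$
for a probability vector $\mu$ and sign vectors $\bz_l$. Put $b_l=\lfloor N\mu_l\rfloor$ and $p_l=N\mu_l-b_l$, and note that $R=\sum_lp_l$ is an integer. \emph{Stratified-HDC} consists of the following steps, with all random choices made independently.

\begin{enumerate}
\item Form $N$ working rows from $b_l$ copies of each $\bz_l^\top$ and $R$ numbered placeholder rows of ones. Shuffle them.
\item Append the $r$ spare rows $\bz_1^\top,\ldots,\bz_r^\top$.
\item For each $i\in[d]$, draw $J_i$ as in Lemma \ref{lem:pivotal}. Let $\bPi_i$ exchange the placeholders, in order of their numbers, with the spare rows indexed by $J_i$, and then shift the $N$ working rows by $s_i$.
\item Bind as in \eqref{eq:binding}, and keep the $N$ working entries of the result.
\end{enumerate}

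\subsection{Main Analytic Result}

Both constructions preserve the expected similarity \eqref{eq:S} exactly, and their variance bounds do not involve the number of features.

\begin{theorem}\label{thm:main}
Let $N\ge4$, $d\ge1$, and $\bx,\by\in[m]^d$.
\begin{enumerate}
\item[(i)] Suppose that $\bK=\bV^\top\bV/N$ for a fixed codebook $\bV$. If $\bV$ is shuffled and bound with the shifts \eqref{eq:shifts}, then
$$
\E\hS=S,\qquad \Var\hS\le\frac{2}{N-1}(1-S^2)^2.
$$
\item[(ii)] For every realizable kernel $\bK$, Stratified-HDC satisfies
$$
\E\hS=S,\qquad \Var\hS\le\frac{4}{N-1}(1-S^2).
$$
\end{enumerate}
\end{theorem}

See \S\ref{proof:main} for the proof. The constant $2$ in (i) cannot be reduced; see Remark \ref{rem:sharp}.

\begin{remark}[Cost of the spare rows]\label{rem:spare}
Stratified-HDC stores $N+r$ rows together with the sets $J_i$, while independent codebooks need $dN$ rows. If the spare entries are kept in step (4), the encoder is exactly of the form \eqref{eq:binding} with hyperdimension $N+r$, and $\hS$ changes by at most $2r/(N+r)$. Hence a total hyperdimension of $\mathcal{O}(1/\varepsilon^2+m^2/\varepsilon)$ gives $\|\hS-S\|_{L^2}\le\varepsilon$ for every admissible kernel and every $d$.
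\end{remark}

\subsection{Encoding the Laplace Kernel}\label{sec:laplace}

We now allow no spare rows and seek a bound that holds for any number of levels. The targets are the kernels
$$
S_\alpha(\bx,\by)=\exp(-\lambda\|\bx-\by\|_\alpha^\alpha),\qquad \lambda>0,\quad 0<\alpha\le1,
$$
which are obtained approximately, for small $\lambda$, in \cite[Theorem 1.2]{pourmand}. The case $\alpha=1$ is the Laplace kernel. We measure the error, including any bias, by
$$
\mathcal{E}_\alpha=\max_{\bx,\by\in[m]^d}\big\|\hS(\bx,\by)-S_\alpha(\bx,\by)\big\|_{L^2}.
$$

\subsubsection{Heuristic Derivation}
Suppose that $\bx\equiv a$ and $\by\equiv b$ have similarity about $1/2$. Then $\bv_a$ and $\bv_b$ differ in order $N/d$ entries. Binding copies each of these entries $d$ times, so each one moves $\hS$ by order $d/N$. With independent rows, their number fluctuates by order $\sqrt{N/d}$, which gives an error of order $\sqrt{d/N}$. If their number is instead fixed up to rounding, this error should fall to $d/N$.

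\subsubsection{Precise Description}
A list $C_1,\ldots,C_T$ of subsets of $[m]$ generates a \emph{scatter code} as follows. Start from the $N\times m$ matrix of ones. For each $t$, choose a row independently and uniformly, and negate its entries in the columns belonging to $C_t$.

For the Laplace kernel, let $\tau=-\log(1-2/N)$, draw $u$ uniformly from $[0,1)$, and list the set $\{a+1,\ldots,m\}$ exactly
\begin{equation}\label{eq:list}
\lfloor\lambda(a+1)/\tau+u\rfloor-\lfloor\lambda a/\tau+u\rfloor
\end{equation}
times, for $a=1,\ldots,m-1$. Thus $\bv_{a+1}$ is obtained from $\bv_a$ by this many random flips.

\begin{theorem}\label{thm:laplace}
Let $N\ge4$, and let $d$, $m$, and $\lambda$ be arbitrary. The scatter code \eqref{eq:list}, bound with the shifts \eqref{eq:shifts}, satisfies
$$
\mathcal{E}_1\le\frac{2}{\sqrt{N-2}}+\frac{d}{N-2}.
$$
For each $\alpha\in(0,1)$, there is a scatter code for which
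$$
\mathcal{E}_\alpha\le\frac{2}{\sqrt{N-2}}+\frac{Cd\log^{3/2}m}{N},
$$
where $C$ is an absolute constant.
\end{theorem}

The proof is in \S\ref{proof:laplace}. For the values $d=784$ and $N=10^4$ used in \cite{pourmand}, it gives $\mathcal{E}_1^2<0.01$. The bound \eqref{eq:old} for consecutive shifts, which excludes the bias, is about $0.31(1-S)$.

\subsection{Optimality}

Remark \ref{rem:spare} shows that suitable permutations can cancel rounding errors when $m$ is small, so the heuristic above does not give a lower bound. The next theorem shows that this cancellation is impossible when there are many finely spaced levels.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $N,d\ge1$, let $0<\lambda\le c/N$, and let $m$ be sufficiently large in terms of $N$ and $\lambda$. For every joint distribution of a codebook $\bV\in\{-1,+1\}^{N\times m}$ and permutation matrices $\bPi_1,\ldots,\bPi_d$, the encoder \eqref{eq:binding} satisfies
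$$
\mathcal{E}_1\ge c\left(\frac1{\sqrt N}+\min\Big\{1,\frac dN\Big\}\right).
$$
\end{theorem}

The proof is in \S\ref{proof:lower}. It gives the second term as soon as $\lambda(m-1)\ge1$. The kernel $e^{-\lambda|a-b|}$ is realized by a two-state Markov chain, so the theorem also shows that Theorem \ref{thm:main}(ii) cannot hold without spare rows.

\begin{corollary}[Optimal hyperdimension]
For $\varepsilon$ below an absolute constant, the least $N$ for which \eqref{eq:binding} can achieve $\mathcal{E}_1\le\varepsilon$ for every $m$ and $\lambda$ is
$$
\Theta\left(\frac1{\varepsilon^2}+\frac d\varepsilon\right).
$$
With i.i.d.\ rows and a fixed trace-orthogonal family, $N=\Omega(d/\varepsilon^2)$ is necessary.
\end{corollary}

\begin{proof}
The first claim combines Theorems \ref{thm:laplace} and \ref{thm:lower}. For the second, take $\lambda=1/d$, $\bx\equiv1$, and $\by\equiv2$. Then $|\E\hS-e^{-1}|\le\varepsilon$ and $\Var\hS\le\varepsilon^2$, and the lower bound of Proposition \ref{prop:iid} applies.
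\end{proof}

\section{Discussion}

The factor $d$ in \eqref{eq:old} reflects sampling error in the codebook, which binding amplifies. Once the Gram matrix of the codebook is fixed, binding with random shifts adds variance of order $1/N$ for any number of features. Pourmand \emph{et al.} \cite{pourmand} suggested that trace-orthogonality might be too restrictive, and they raised the possibility of pseudo-random permutations that retain memory locality. The shifts \eqref{eq:shifts} are such a family.

Our results have some limitations. Random offsets do not preserve the translation-equivariance studied in \cite{pourmand}. The bounds control second moments for each pair of inputs, and we have not tested classification accuracy. The optimality statement is a worst case over $m$ and $\lambda$, and its constant is small. We do not know whether the logarithm for $\alpha<1$ is needed, or how few spare rows suffice for a general kernel.

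\appendix
\section{Proof of Analytic Results}

We use the following telescoping relations, valid for $a_i,b_i\in[-1,1]$:
\begin{equation}\label{eq:tele}
\Big|\prod_ia_i-\prod_ib_i\Big|\le\sum_i|a_i-b_i|\prod_{l<i}|b_l|,
\qquad
\sum_i(1-|b_i|)\prod_{l<i}|b_l|=1-\prod_i|b_i|.
\end{equation}

\subsection{Proof of Proposition \ref{prop:iid}}\label{proof:iid}

\begin{proof}
The variable $Z_j=\embed_{\bx}(j)\embed_{\by}(j)$ depends only on the rows in $E_j=\{\pi_1(j),\ldots,\pi_d(j)\}$. By trace-orthogonality, $|E_j|=d$ and each row belongs to exactly $d$ of these sets. In particular, $\E Z_j=S$ and $\Var Z_j=1-S^2$.

Write $Z_j-S=\sum_{\emptyset\ne A\subset E_j}Z_{j,A}$ for the Hoeffding decomposition with respect to the rows; see \cite{efron}. Components with different sets $A$ are orthogonal, so the Cauchy--Schwarz inequality gives
$$
N^2\Var\hS=\sum_{A\ne\emptyset}\E\Big(\sum_{j:A\subset E_j}Z_{j,A}\Big)^2\le d\sum_j\Var Z_j=dN(1-S^2).
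$$
If $\bx\equiv a$, $\by\equiv b$, and $\kappa=\bK(a,b)$, then $Z_{j,\{k\}}=\kappa^{d-1}(\bv_a(k)\bv_b(k)-\kappa)$ for $k\in E_j$. Keeping only the singletons $A$ yields
$$
\Var\hS\ge\frac{d^2}{N}S^2(\kappa^{-2}-1)\ge\frac{d^2}{N}S^2\log\kappa^{-2}=\frac dNS^2\log S^{-2}.
$$
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}

We begin with the autocorrelation of one shuffled vector.

\begin{lemma}\label{lem:auto}
Let $N\ge4$, and let $f\in\mathbb{R}^{\Z_N}$ be a uniformly random rearrangement of a fixed unit vector whose entries sum to zero. Set $\rho(t)=\sum_kf_kf_{k+t}$. Then
$$
|\rho(t)|\le1,\qquad\sum_t\rho(t)=0,\qquad\frac1N\sum_t\E\rho(t)^2\le\frac2{N-1}.
$$
\end{lemma}

\begin{proof}
The first claim is the Cauchy--Schwarz inequality, and the second holds because $\sum_t\rho(t)=(\sum_kf_k)^2$. Let $q=\sum_kf_k^4\ge1/N$. Since $\sum_kf_k=0$ and $\sum_kf_k^2=1$, the sums over tuples of distinct indices are
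$$
\sum f_a^2f_b^2=1-q,\qquad\sum f_a^2f_bf_c=2q-1,\qquad\sum f_af_bf_cf_e=3(1-2q).
$$
The expectation of a single monomial is the corresponding sum divided by the number of tuples. Expand $\rho(t)^2=\sum_{k,l}f_kf_{k+t}f_lf_{l+t}$. If $2t\ne0$ in $\Z_N$, the three types of monomial occur $N$, $2N$, and $N(N-3)$ times. Hence
\begin{equation}\label{eq:auto1}
\E\rho(t)^2=\frac{1-q}{N-1}+\frac{1-2q}{(N-1)(N-2)}\le\frac1{N-1}.
\end{equation}
If $N$ is even and $t=N/2$, they occur $2N$, $0$, and $N(N-2)$ times. Hence
\begin{equation}\label{eq:auto2}
\E\rho(t)^2=\frac{2(1-q)}{N-1}+\frac{3(1-2q)}{(N-1)(N-3)}\le\frac{2N-5}{(N-1)(N-3)},
\end{equation}
which is at most $3/(N-1)$. Since $\rho(0)=1$, for either parity of $N$ we obtain $\sum_t\E\rho(t)^2\le1+(N+1)/(N-1)=2N/(N-1)$.
\end{proof}

The next lemma assumes nothing about the joint law of the shuffled vectors. This is what allows all features to share one shuffle.

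\begin{lemma}\label{lem:shift}
Let $N\ge4$. Suppose that each of $X_1,\ldots,X_d$ is a uniformly random rearrangement of a fixed vector in $\{-1,+1\}^{\Z_N}$, and let $\kappa_i$ be the average of the entries of $X_i$. Let $s_1,\ldots,s_d$ be i.i.d.\ uniform on $\Z_N$ and independent of $(X_1,\ldots,X_d)$. Set
$$
Z=\frac1N\sum_j\prod_{i=1}^dX_i(j+s_i),\qquad P=\prod_{i=1}^d\kappa_i.
$$
Then $\E Z=P$ and $\Var Z\le2(1-P^2)^2/(N-1)$.
\end{lemma}

\begin{proof}
Averaging over the shifts gives $\E Z=P$. An index with $|\kappa_i|=1$ multiplies $Z$ and $P$ by the same fixed sign, so we may assume that there is none. Write
$$
X_i=\kappa_i\ind+\sqrt{N(1-\kappa_i^2)}\,f^{(i)}.
$$
Each $f^{(i)}$ satisfies the hypotheses of Lemma \ref{lem:auto}; let $\rho_i$ be its autocorrelation. Then
$$
\frac1N\sum_kX_i(k)X_i(k+t)=\kappa_i^2+(1-\kappa_i^2)\rho_i(t).
$$
Expanding $Z^2$ and averaging over the shifts first gives
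\begin{equation}\label{eq:second}
\E Z^2=\frac1N\sum_t\E\prod_{i=1}^d\big(\kappa_i^2+(1-\kappa_i^2)\rho_i(t)\big)
=\sum_{A\subset[d]}\frac{w_A}{N}\sum_t\E\prod_{i\in A}\rho_i(t),
\end{equation}
where $w_A=\prod_{i\in A}(1-\kappa_i^2)\prod_{i\notin A}\kappa_i^2$.

The empty set contributes $P^2$. Each singleton contributes zero, because $\sum_t\rho_i(t)=0$. If $A$ contains two indices $i\ne i'$, then $|\prod_{l\in A}\rho_l(t)|\le(\rho_i(t)^2+\rho_{i'}(t)^2)/2$. Lemma \ref{lem:auto} therefore gives
$$
\Var Z\le\frac2{N-1}\sum_{|A|\ge2}w_A.
$$
The weights $w_A$ are the law of a random set with independent memberships, which is nonempty with probability $1-P^2$. Given its least element, the probability that it has a further element is at most $1-P^2$. Hence $\sum_{|A|\ge2}w_A\le(1-P^2)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) is Lemma \ref{lem:shift} with $X_i=\bv_{\bx(i)}\odot\bv_{\by(i)}$.

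For part (ii), let $X_i$ consist of the working entries of $\bv_{\bx(i)}\odot\bv_{\by(i)}$ after the exchange determined by $J_i$. Conditionally on $J_1,\ldots,J_d$, it is a uniformly random rearrangement of a fixed vector with average
$$
\kappa_i=\frac1N\sum_{l=1}^r\big(b_l+\ind\{l\in J_i\}\big)\bz_l(\bx(i))\bz_l(\by(i)).
$$
The variables $\kappa_i$ are independent, with means $K_i:=\bK(\bx(i),\by(i))$. Thus $P=\prod_i\kappa_i$ has mean $S$. Applying Lemma \ref{lem:shift} conditionally gives $\E\hS=S$ and
\begin{equation}\label{eq:total}
\Var\hS\le\frac{2}{N-1}\E(1-P^2)+\Var P\le\frac{2}{N-1}(1-S^2)+\Var P.
\end{equation}

Split $[r]$ according to the sign of $\bz_l(\bx(i))\bz_l(\by(i))$, and let $L$ be a part of least $\mu$-mass. This mass is $(1-|K_i|)/2$. Since $|J_i|$ is fixed, $\kappa_i$ equals a constant plus or minus $2|J_i\cap L|/N$. By Lemma \ref{lem:pivotal} and $p_l\le N\mu_l$,
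$$
\Var\kappa_i\le\frac4{N^2}\sum_{l\in L}p_l\le\frac2N(1-|K_i|)\le\frac2N(1-K_i^2).
$$
Now \eqref{eq:tele} gives
$$
\Var P=\prod_i\E\kappa_i^2-\prod_iK_i^2\le\frac2N\sum_i(1-K_i^2)\prod_{l<i}K_l^2=\frac2N(1-S^2).
$$
Substituting this into \eqref{eq:total} proves (ii).
\end{proof}

\begin{remark}[Sharpness of Theorem \ref{thm:main}]\label{rem:sharp}
In part (i), let $N$ be even, $\bK(1,2)=0$, $\bx=(1,1)$, and $\by=(2,2)$. Then $S=0$ and $q=1/N$, so \eqref{eq:auto1} and \eqref{eq:auto2} are equalities. By \eqref{eq:second}, $\Var\hS=N^{-1}\sum_t\E\rho(t)^2\ge2/N$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:laplace}}\label{proof:laplace}

\begin{lemma}\label{lem:walk}
Let $N\ge4$. Starting from the vector of $N$ ones, negate an independently and uniformly chosen entry $n$ times. The average $g_n$ of the resulting entries satisfies
$$
\E g_n=e^{-\tau n},\qquad\Var g_n\le\frac2{N-2}(1-e^{-\tau n})^2.
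$$
\end{lemma}

\begin{proof}
Put $\eta=e^{-\tau}=1-2/N$ and $y_n=1-\eta^n$. Given the first $n$ steps, $g_{n+1}$ has mean $\eta g_n$ and variance $4(1-g_n^2)/N^2$. Thus $\E g_n=\eta^n$. Since $1-\E g_n^2\le1-\eta^{2n}\le2y_n$,
$$
\Var g_{n+1}\le\eta^2\Var g_n+\frac{8y_n}{N^2}.
$$
On the other hand, $y_{n+1}=\eta y_n+2/N$ implies
$$
\frac{2y_{n+1}^2}{N-2}\ge\eta^2\,\frac{2y_n^2}{N-2}+\frac{8y_n}{N^2}.
$$
The variance bound follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:laplace}]
First fix any list $C_1,\ldots,C_T$. Let $n(a,b)$ count the sets in the list that contain exactly one of $a$ and $b$, and define
$$
n_i=n(\bx(i),\by(i)),\qquad\kappa_i=\frac{\bv_{\bx(i)}^\top\bv_{\by(i)}}N,\qquad P=\prod_i\kappa_i,\qquad\overline S=\prod_ie^{-\tau n_i}.
$$
Then $\kappa_i$ has the law of $g_{n_i}$. Lemma \ref{lem:walk}, \eqref{eq:tele}, and the triangle inequality in $L^2$ give
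$$
\|P-\overline S\|_{L^2}\le\sqrt{\frac2{N-2}}\sum_i(1-e^{-\tau n_i})\prod_{l<i}e^{-\tau n_l}\le\sqrt{\frac2{N-2}}.
$$
Shuffling a scatter code does not change its law. We may therefore insert a shuffle and apply Theorem \ref{thm:main}(i) conditionally on the unshuffled codebook. The conditional mean of $\hS$ is $P$, so
$$
\E(\hS-\overline S)^2=\E(\hS-P)^2+\E(P-\overline S)^2\le\frac2{N-1}+\frac2{N-2}\le\frac4{N-2}.
$$
By conditioning, this also holds for a random list. Put $\phi(t)=\lambda t^\alpha/\tau$. The function $e^{-t}$ is $1$-Lipschitz on $[0,\infty)$, and $\tau\le2/(N-2)$. Hence
\begin{equation}\label{eq:delta}
\mathcal{E}_\alpha\le\frac2{\sqrt{N-2}}+\frac{2d\Delta}{N-2},
\qquad\Delta:=\max_{a,b}\big\|n(a,b)-\phi(|a-b|)\big\|_{L^2}.
\end{equation}

For the list \eqref{eq:list} and $a<b$, we have $n(a,b)=\lfloor\lambda b/\tau+u\rfloor-\lfloor\lambda a/\tau+u\rfloor$. This variable has mean $\lambda(b-a)/\tau$ and is supported on two consecutive integers. Thus $\Delta\le1/2$, which proves the first claim.

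Now let $\alpha<1$. The increments of $\phi$ are positive and decreasing, so there are $c_\ell\ge0$ such that
$$
\phi(t)=\sum_{\ell=1}^{m-1}c_\ell\min\{t,\ell\},\qquad t=0,\ldots,m-1.
$$
For each $\ell\le m-1$, give weight $c_\ell/2$ to every interval of $\ell$ consecutive integers that meets $[m]$. There are at most $2m^2$ intervals in all. For $a,b\in[m]$, exactly $2\min\{|a-b|,\ell\}$ intervals of size $\ell$ contain one of $a,b$ but not the other. The intervals separating $a$ from $b$ therefore have total weight $\phi(|a-b|)$.

We round the weights using two published results.
\begin{itemize}
\item Any set of at most $n$ points in the plane, where $n\ge2$, has a $\pm1$ coloring whose sum over every quadrant $(-\infty,s]\times(-\infty,t]$ is $\mathcal{O}(\log^{3/2}n)$ in absolute value \cite[Theorem 1]{nikolov}.
\item If every restriction of a finite set system has discrepancy at most $H$, then any real weights on its points can be rounded to adjacent integers so that the weight of each set changes by $\mathcal{O}(H)$ \cite{lsv}.
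\end{itemize}
Identify the interval $[s,t]$ with the point $(s,-t)$. For $a\le b$, the intervals containing both $a$ and $b$ are those in a quadrant; call their total weight $Q(a,b)$. The weight separating $a$ from $b$ is $Q(a,a)+Q(b,b)-2Q(a,b)$, so rounding changes it by $\mathcal{O}(\log^{3/2}m)$. List the intersection of each interval with $[m]$ as many times as its rounded weight. Then $\Delta=\mathcal{O}(\log^{3/2}m)$, and \eqref{eq:delta} proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{proof:lower}

\begin{proof}
We bound $\mathcal{E}_1$ below by each of the two terms separately. In each case, we give a distribution on pairs $(\bx,\by)$ under which every fixed encoder has large mean squared error. Averaging over the encoder then gives a pair with the required $L^2$ error. From now on, $\bV$ and $\bPi_1,\ldots,\bPi_d$ are fixed. Note that a feature with $\bx(i)=\by(i)$ affects neither $\hS$ nor $S_1$.

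\emph{Step 1: The term $1/\sqrt N$.} This is the argument of Welch \cite{welch}. For large $m$, choose $2N$ levels with $e^{-\lambda|a-b|}\le1/(4\sqrt N)$ for any two of them. On these levels, the matrix $(\bv_a^\top\bv_b/N)$ has trace $2N$ and rank at most $N$, so its squared Frobenius norm is at least $4N$. Its off-diagonal entries thus have mean square at least $1/(2N)$. Let $\bx$ and $\by$ differ only in the first feature, where they take a uniformly random pair of distinct chosen levels. The root mean squared error is at least $(1/\sqrt2-1/4)/\sqrt N$.

\emph{Step 2: Four tests.} For the second term, we may assume that $d\le N$ by setting $\bx(i)=\by(i)$ for $i>N$. The plan is to show that accuracy at a coarse scale forces the permutations to send many rows to order $d$ different positions. A sign change in such a row then causes too large a jump at a fine scale.

Let $M$ be a multiple of $d$ with $10^6N\le M\le2\cdot10^6N$. For small $c$, we have $h=\lfloor1/(\lambda M)\rfloor\ge1$. If $\lambda(m-1)\ge1$, the levels $1,1+h,\ldots,1+Mh$ lie in $[m]$. We use only these levels and rename them $0,\ldots,M$. The kernel between them is $e^{-\beta|a-b|/M}$, where $\beta=\lambda hM\in(1/2,1]$.

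Call the $M$ pairs $(a-1,a)$ \emph{fine gaps}, and the $d$ pairs $((t-1)M/d,\,tM/d)$ \emph{coarse gaps}. To \emph{activate} feature $i$ with a pair $(a,b)$ is to set $(\bx(i),\by(i))=(a,b)$. Inactive features are set to $(0,0)$. Let $\theta=1/25$, and consider the following distributions, in which the decisions to activate are independent.
\begin{enumerate}
\item[T1.] Activate only the first feature, with $(0,M)$.
\item[T2.] Activate each feature with probability $\theta/2$, each with its own independent uniform coarse gap.
\item[T3.] Activate each feature with probability $(1-e^{-\theta})/2$, all with the same uniform coarse gap.
\item[T4.] Activate each feature with probability $1/2$, all with the same uniform fine gap.
\end{enumerate}
Let $e_1,\ldots,e_4$ be the root mean squared values of $\hS-S_1$ under these tests, and put $\delta=10^{-4}$. We will prove that
\begin{equation}\label{eq:goal}
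e_1,e_2,e_3\le\delta\quad\Longrightarrow\quad e_4\ge0.3\,d/M.
\end{equation}
Since $0.3\,d/M\le\delta$, the equal mixture of the tests then always has root mean squared error at least $0.15\,d/M$, as required. Assume therefore that $e_1,e_2,e_3\le\delta$.

\emph{Step 3: Few collisions at the coarse scale.} Let $F$ be the set of rows on which $\bv_0$ and $\bv_M$ differ. Test T1 gives $1-2|F|/N\le e^{-1/2}+\delta$, so $|F|\ge0.196N$.

Let $B_t$ be the set of rows whose entries differ at the two ends of coarse gap $t$, and let
$$
c_j(t)=\#\{i:\pi_i(j)\in B_t\}.
$$
For $t$ uniform on $[d]$, put $Y_j=\theta c_j(t)$ and $\nu_j=\E Y_j$. The means of $\hS$ under T2 and T3 are, respectively,
$$
\frac1N\sum_j\prod_i\big(1-\theta\,\mathbb{P}(\pi_i(j)\in B_t)\big)\le\frac1N\sum_je^{-\nu_j}
\qquad\text{and}\qquad
\frac1N\sum_j\E e^{-Y_j}.
$$
The corresponding means of $S_1$ are $G(\theta)$ and $G(1-e^{-\theta})$, where
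$$
G(z)=\Big(1-\frac z2(1-e^{-\beta/d})\Big)^d.
$$
We have $G(0)=1$, $|G'|\le1/2$ on $[0,1]$, and $0\le\theta-(1-e^{-\theta})\le\theta^2/2$. Set $D_j=\E e^{-Y_j}-e^{-\nu_j}$, which is nonnegative by Jensen's inequality. From $e_2,e_3\le\delta$ we obtain
\begin{equation}\label{eq:gap}
\frac1N\sum_j(1-e^{-\nu_j})\le\frac\theta2+\delta=0.0201,
\qquad
\frac1N\sum_jD_j\le\frac{\theta^2}4+2\delta=0.0006.
\end{equation}
By the first inequality, at most $0.032N$ indices $j$ have $\nu_j>1$. For every other $j$, the inequality $e^{-z}-1+z\ge(z-1)_+$ gives
$$
D_j=e^{-\nu_j}\,\E\big[e^{-(Y_j-\nu_j)}-1+(Y_j-\nu_j)\big]
\ge\frac1e\,\E(Y_j-2)_+\ge\frac1{2e}\,\E\big[Y_j\ind\{Y_j>4\}\big].
$$
Since $Y_j=c_j(t)/25$, it follows that
\begin{equation}\label{eq:heavy}
\sum_{t=1}^dc_j(t)\,\ind\{c_j(t)>100\}\le50e\,d\,D_j
\qquad\text{whenever }\nu_j\le1.
\end{equation}

For each $k\in F$, choose a coarse gap $t(k)$ with $k\in B_{t(k)}$. Inside it, choose a fine gap $a(k)$ across which row $k$ changes sign. Call a pair $(i,j)$ \emph{good} if $k=\pi_i(j)$ lies in $F$ and $c_j(t(k))\le100$.

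Since each $\pi_i$ is a bijection, exactly $d|F|\ge0.196Nd$ pairs have $\pi_i(j)\in F$. At most $0.032Nd$ of them have $\nu_j>1$. For any other $j$, the number that fail to be good is at most the left side of \eqref{eq:heavy}. By \eqref{eq:gap}, these failures total at most $0.03e\,Nd\le0.082Nd$. Hence there are at least $0.08Nd$ good pairs.

\emph{Step 4: Large jumps at the fine scale.} Let $w_k$ be the number of good pairs with $\pi_i(j)=k$. For $a\in[M]$, let
$$
U_a=\{j:\bv_{a-1}(\pi_i(j))\ne\bv_a(\pi_i(j))\text{ for some }i\}.
$$
Consider the good pairs with $a(\pi_i(j))=a$. Each has $j\in U_a$. Those with a given $j$ are all counted by $c_j(t)$, where $t$ is the coarse gap containing $a$, so by goodness there are at most $100$ of them. Therefore $100|U_a|\ge\sum_{k\in F:\,a(k)=a}w_k$, and
$$
\sum_{a=1}^M|U_a|^2\ge10^{-4}\sum_{k\in F}w_k^2\ge10^{-4}\,\frac{(0.08Nd)^2}{N}=(8\cdot10^{-4})^2Nd^2.
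$$
Under T4, given the fine gap $a$, the mean of $1-\hS$ is $|U_a|/N$. The mean of $1-S_1$ is $1-((1+e^{-\beta/M})/2)^d$, which lies in $[0,d/(2M)]$. By Jensen's inequality and the triangle inequality,
$$
e_4\ge\Big(\frac1M\sum_{a=1}^M\frac{|U_a|^2}{N^2}\Big)^{1/2}-\frac d{2M}
\ge\frac{8\cdot10^{-4}\,d}{\sqrt{MN}}-\frac d{2M}\ge\frac{0.3\,d}{M},
$$
where the last step uses $\sqrt{MN}\le M/1000$. This proves \eqref{eq:goal} and hence the theorem.
\end{proof}

\end{document}
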